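# SMOOTH STATIC TEAMS BEYOND THE UNIQUENESS THRESHOLD: DIMENSION OF THE OPTIMAL SET AND COST OF GLOBAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static teams are studied whose random variables have a smooth positive density on a compact set and whose utility is smooth and strongly concave in each decision separately. Joint concavity is not assumed. An explicit coupling number $\kappa$ is introduced. The optimal strategies are unique if $\kappa<1$. In general they form a set of dimension at most $r=\lfloor\kappa\rfloor$, and this bound is attained. For data of class $\mathcal C^m$, $m\ge3$, box constraints, and interior optimal decisions, a randomized algorithm finds globally $\varepsilon$-optimal strategies in time $\tilde O(\varepsilon^{-r/m}+\varepsilon^{-3-r/(2m-2)})$, where sampling and evaluating the model have unit cost. The exponents do not involve the dimensions of the information vectors. Under the randomized strong exponential time hypothesis, no algorithm achieves an exponent below $r/m$ on classes of teams defined by a noninteger bound on $\kappa$ and sufficiently large bounds on the data. For these classes, $r/m$ is therefore the exact exponent when $r\ge12m$.

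**Key words.** static team, separate strong concavity, global optimization, finite-dimensional reduction, curse of dimensionality, fine-grained complexity

**AMS subject classifications.** 90C15, 90C26, 90C60, 91A12, 91B06

## 1. Introduction

In a team, several *decision makers (DMs)* share one utility but act on different information. Each DM needs a *strategy* that turns its information into a decision, so the optimization takes place in a space of functions. The team is *static* when no decision affects the information of another DM.

If the utility is jointly concave, then under regularity conditions strategies that no single DM can improve are globally optimal [16]. Without such structure, already finite teams with two DMs are NP-hard [19]. Quantizing the information gives asymptotically optimal strategies [18], but leaves a large finite team to be solved.

Gnecco, Sanguineti, and Gaggero [8] studied an intermediate class, in which the utility is smooth and strongly concave, with constant $\tau$, in each decision *separately*. They proved that smooth optimal strategies exist and can be approximated with few basis functions. The approximating problems are nonconvex, and in [8] they are treated by multistart, with no global guarantee. For two DMs and a quadratic utility, uniqueness is proved in [8, Theorem 3.3] by the method of [12]: best responses contract with constant $\beta^2/(4\tau^2)$, where $\beta$ measures the mixed derivatives of the utility. That argument says nothing once the constant reaches one.

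We ask whether this constant has a meaning above one. We define a *coupling number* $\kappa$ for every team of the class. It equals $\beta^2/(4\tau^2)$ for two DMs with scalar independent information, scalar decisions, and a constant mixed derivative. With $r=\lfloor\kappa\rfloor$, we show the following.

(i) The optimal strategies form a set of dimension at most $r$. The bound is attained for every $r$ and every number of DMs.

(ii) For $\mathcal C^m$ data, $m\ge3$, box constraints, and interior optimal decisions, globally $\varepsilon$-optimal strategies can be computed in time polynomial in $1/\varepsilon$. Up to logarithms, the exponent is at most $\max\{r/m,\,3+r/(2m-2)\}$.

(iii) Under the randomized strong exponential time hypothesis, the exponent $r/m$ cannot be lowered on classes defined by a noninteger bound on $\kappa$ and sufficiently large bounds on the data. This holds even with scalar information and decisions.

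The closest results that we know concern other models. Vavasis [20] approximates quadratic programs with $r$ directions of wrong curvature by solving a number of convex programs that grows like $\varepsilon^{-r/2}$. For Ising models, a running-time exponent proportional to the number of large eigenvalues is obtained in [11]. Both works rely on a fixed interaction matrix, whereas our Hessian is an operator that varies with the strategies. Dense constraint satisfaction problems, a discrete analogue of teams, can be approximated by sampling [3, 6]. It was recently shown that $O(\varepsilon^{-2})$ sampled variables suffice [4] (see also [5]), but exhaustive search on the sample takes time exponential in $\varepsilon^{-2}$. Finally, maximizing a $\mathcal C^m$ function of $r$ variables requires of order $\varepsilon^{-r/m}$ evaluations [13]. This does not give (iii), since the utilities in our hard instances depend on a fixed number of scalar variables while $r$ is arbitrary. We are not aware of an earlier sharp dimension bound, or of a global method polynomial in $1/\varepsilon$, for the class of [8].

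Section 2 states the problem and defines $\kappa$. Section 3 describes the optimal set, and section 4 gives the bounds on the running time. Section 5 treats production in a firm with two divisions. Section 6 discusses the methods and the limitations. The proofs are collected in section 7.

## 2. Problem formulation

We use the model of [8], with $n\ge2$ DMs.

- $x\in X\subset\mathbb R^{d_0}$ is the state of the world, and $y_i\in Y_i\subset\mathbb R^{d_i}$ is the information of DM $i$. We write $\xi=(x,y_1,\dots,y_n)\in\Xi$.
- $\mu$ is the uniform distribution on $\Xi$, and $\rho$ is the density of $\xi$ with respect to $\mu$. The densities of $y_i$ and of $(y_i,y_j)$ are $\rho_i$ and $\rho_{ij}$.
- $a=(a_1,\dots,a_n)\in A=\prod_iA_i\subset\mathbb R^l$ is the vector of decisions, and $u(\xi,a)$ is the utility.
- A *profile* is an $n$-tuple $s$ of measurable strategies $s_i:Y_i\to A_i$. We write $s(\xi)=(s_1(y_1),\dots,s_n(y_n))$.

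**Problem TO (team optimization).** *Find a profile $s^\circ$ that maximizes*

$$v(s)\triangleq\int_\Xi u(\xi,s(\xi))\,\rho(\xi)\,d\mu(\xi).$$

The maximum $v^\circ$ is the *value of the team*. A profile is *$\varepsilon$-optimal* if $v(s)\ge v^\circ-\varepsilon$. It is *person-by-person optimal* if $v$ cannot be increased by changing a single strategy.

Profiles lie in the Hilbert space $\mathcal H$ of tuples $e=(e_1(y_1),\dots,e_n(y_n))$ with $\|e\|^2=\int|e(\xi)|^2d\mu<\infty$. The symbols $\nabla_i$ and $\nabla^2_{ij}$ denote derivatives with respect to the decisions. The following assumptions are those of [8].

**Assumption A1.** $X$ is compact and has positive measure. The sets $Y_i$ and $A_i$ are convex bodies. For some $m\ge2$, the functions $u$ and $\rho>0$ are $\mathcal C^m$ on neighborhoods of their domains.

**Assumption A2.** For some $\tau>0$ and all $i$, one has $\nabla^2_{ii}u\preceq-2\tau I$ on $\Xi\times A$.

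**Assumption A3.** For every $i$, every $y_i$, and all strategies of the other DMs, the decision that maximizes the conditional expected utility of DM $i$ is interior to $A_i$.

**Assumption A4.** Each $A_i$ is a product of intervals.

Let $\beta_{ij}(y_i,y_j)$ be the maximum of the Frobenius norm of $\nabla^2_{ij}u$ over all the remaining arguments. The *coupling number* of the team is

$$\kappa\triangleq\frac{n-1}{4\tau^2n}\sum_{i\ne j}\int\beta_{ij}^2\,\frac{\rho_{ij}^2}{\rho_i\rho_j}\,d\mu,\tag{1}$$

where the sum is over ordered pairs. For $n=2$ and $\beta_{12}\le\beta$,

$$\kappa\le\frac{\beta^2}{4\tau^2}(1+\chi^2),\qquad \chi^2\triangleq\int\frac{\rho_{12}^2}{\rho_1\rho_2}\,d\mu-1,\tag{2}$$

with equality if $\beta_{12}\equiv\beta$. Here $\chi^2$ is Pearson's measure of the dependence between $y_1$ and $y_2$. It vanishes when they are independent.

## 3. Dimension of the optimal set

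Let $S\subset\mathcal H$ be the set of person-by-person optimal profiles. It contains every optimal profile.

**THEOREM 3.1.** *Let Assumptions A1 and A2 hold, and let $r=\lfloor\kappa\rfloor$. Then an optimal profile exists, and $S$ is a finite union of compact sets, each of which admits a bi-Lipschitz embedding into $\mathbb R^r$. In particular, $S$ has box-counting dimension at most $r$. If $\kappa<1$, then $S$ is a single point.*

The next result shows that the constant in (1) cannot be improved for any $n$.

**PROPOSITION 3.2.** *For all integers $n\ge2$, $m\ge2$, and $r\ge1$, there is a team with scalar independent information and scalar decisions that satisfies Assumptions A1–A4, has $\kappa=r$, and whose optimal profiles form a convex set of dimension $r$.*

## 4. Cost of globally suboptimal strategies

Fix $n$, $l$, $m\ge3$, $\tau$, and two bounds $\bar\kappa$ and $B$. Let $\mathcal T_0(\bar\kappa,B)$ be the class of teams that satisfy Assumptions A1, A2, and A4, have $\kappa\le\bar\kappa$, and obey

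$$B^{-1}\le\rho\le B,\qquad |a|\le B,\qquad |\partial_a^\alpha u|\le B\quad(0\le|\alpha|\le m)\tag{3}$$

on $\Xi\times A$. Let $\mathcal T(\bar\kappa,B)$ be the subclass in which Assumption A3 holds and some optimal profile keeps a distance of at least $1/B$ from the boundary of $A$.

Neither class restricts the dimensions $d_i$ or the size of the derivatives with respect to $\xi$. Every team satisfying Assumptions A1–A4 with $m\ge3$ belongs to $\mathcal T(\kappa,B)$ for some $B$, because its optimal strategies are continuous and interior.

An algorithm knows the parameters of the class and the box $A$. At unit cost, it can draw a uniform point of $X$ or $Y_i$. Also at unit cost, it can evaluate $\rho u$ and its first two derivatives in $a$, at any decision and any combination of points drawn or supplied as input. Numbers have $O(\log(1/\varepsilon))$ digits. The notation $\tilde O$ hides powers of $\log(1/\varepsilon)$ and factors that depend only on the parameters of the class.

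**THEOREM 4.1.** *Let $m\ge3$ and $r=\lfloor\bar\kappa\rfloor$. There is a randomized algorithm that, for every team in $\mathcal T(\bar\kappa,B)$ and every $\varepsilon\in(0,1/2)$, runs in time*

$$\tilde O\big(\varepsilon^{-r/m}+\varepsilon^{-3-r/(2m-2)}\big).$$

*With probability at least $0.9$, it returns an $\varepsilon$-optimal profile and a number within $\varepsilon$ of $v^\circ$. Each returned strategy can be evaluated in time $\tilde O(1/\varepsilon)$.*

The lower bound is conditional on the randomized form of the *strong exponential time hypothesis* (SETH); see [10]. It states that for every $\delta>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $\nu$ variables in time $O(2^{(1-\delta)\nu})$.

**THEOREM 4.2.** *Assume SETH. Let $l=n\ge2$, $m\ge3$, and $\tau>0$. Let $\bar\kappa>1$ be a noninteger, $r=\lfloor\bar\kappa\rfloor$, and $B$ sufficiently large. For $\gamma<r/m$, no randomized algorithm with running time $O(\varepsilon^{-\gamma})$ performs either of the following tasks with probability at least $2/3$ for every team in $\mathcal T(\bar\kappa,B)$:*

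*(i) estimating $v^\circ$ within $\varepsilon$;*

*(ii) returning an $\varepsilon$-optimal profile that can be evaluated in time $O(\varepsilon^{-\gamma})$.*

*This remains true if $y_1,\dots,y_n$ are required to be independent and uniform on $[0,1]$.*

The first term in Theorem 4.1 dominates when $r\ge6m(m-1)/(m-2)$, and this threshold is at most $12m$. Hence the two theorems give the following.

**COROLLARY 4.3.** *Under the hypotheses of Theorem 4.2, if $r\ge12m$, then for both tasks the infimum of the attainable exponents is exactly $r/m$.*

Polynomial time is still possible when the constraints are active.

**PROPOSITION 4.4.** *Let $m\ge3$ and $r=\lfloor\bar\kappa\rfloor$. On $\mathcal T_0(\bar\kappa,B)$, the conclusions of Theorem 4.1 hold with running time $\tilde O(\varepsilon^{-3-r/2})$.*

## 5. Application example: Production in a firm with two divisions

In the production problem of [8], division $i$ chooses a quantity $a_i\in[0,a_{i,\max}]$ from a vector $y_i$ of price forecasts. For prices $x=(x_1,x_2)$, the profit is

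$$u=x_1a_1+x_2a_2-\tfrac12c_{11}a_1^2-c_{12}a_1a_2-\tfrac12c_{22}a_2^2,\qquad c_{11},c_{22}>0.$$

It is not jointly concave when $c_{12}^2>c_{11}c_{22}$. In the variables $\sqrt{c_{ii}}\,a_i$, we have $\tau=1/2$, and (2) gives

$$\kappa=\frac{c_{12}^2}{c_{11}c_{22}}\,(1+\chi^2).$$

Theorem 3.1 and Proposition 4.4 now yield the following statement.

**PROPOSITION 5.1.** *Let Assumption A1 hold with $m\ge3$. The optimal production profiles form a set of dimension at most $\lfloor\kappa\rfloor$. An $\varepsilon$-optimal profile can be found with probability at least $0.9$ in time $\tilde O(\varepsilon^{-3-\lfloor\kappa\rfloor/2})$, whether or not the capacity constraints are active.*

The forecasts affect the exponent only through $\chi^2$. In both numerical instances of [8], the forecasts of different divisions are independent and $\kappa=0.0225$.

## 6. Discussion

**6.1. The curse of dimensionality.** In [8], smoothness compensates for the dimension of the information. In Theorem 4.1 it compensates for the coupling, and only smoothness in the decisions enters the estimates. In particular, every $\mathcal C^\infty$ team satisfying Assumptions A1–A4 can be solved in time $O(\varepsilon^{-3-\delta})$ for each $\delta>0$, with a constant depending on the team and on $\delta$.

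The constant factors can be very large, because the algorithm begins with an exhaustive search whose size depends on the class. Moreover, $B$ and $\kappa$ may grow with the $d_i$ in a particular family of models. We make no claim of practical efficiency.

**6.2. Origins of the techniques.** Eliminating the strongly concave directions is a Lyapunov–Schmidt reduction; see [1]. Counting large eigenvalues by a Frobenius norm, and searching over the corresponding coordinates, is familiar from [6, 14]. The factor $(n-1)/n$ in (1) comes from an inequality of Ando and Lin [2], whose proof we include for operators.

Guessing optimal decisions on a small sample is the exhaustive sampling of [3]. Our evaluation of a whole family of profiles uses the multilevel method of Heinrich and Sindambiwe [9]. Encoding satisfiability in sparse trigonometric polynomials by means of prime moduli goes back to Plaisted [15].

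**6.3. Remaining gaps.** We do not determine the exact exponent when $r<6m(m-1)/(m-2)$, when $\bar\kappa$ is an integer, or when Assumption A3 is dropped.

## 7. Proofs

Let $w=\rho u$. The letter $C$ denotes constants that depend only on $n,l,m,\tau,\bar\kappa,B$. In the proof of Theorem 3.1, we take $\bar\kappa=\kappa$ and any $B$ for which (3) holds.

For $\zeta\in\Xi$ and $y\in Y_i$, let $\zeta[y]$ be $\zeta$ with the information of DM $i$ replaced by $y$. For $b\in A$ and $a\in A_i$, define $b[a]$ in the same way. The gradient and Hessian of $v$ are

$$g(s)_i(y)=\int\nabla_iw\big(\zeta[y],s(\zeta[y])\big)\,d\mu(\zeta),$$

$$(H^se)_i(y)=\sum_j\int\nabla^2_{ij}w\big(\zeta[y],s(\zeta[y])\big)\,e_j(\zeta[y])\,d\mu(\zeta).$$

The operator $H^s$ is self-adjoint on $\mathcal H$ and has norm at most $C$. Differentiation along a segment gives

$$g(s')-g(s)=\int_0^1H^{s+t(s'-s)}(s'-s)\,dt.\tag{4}$$

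Write $H^s=D^s+K^s$, where the multiplication operator $D^s$ contains the terms $j=i$. The integral operator $K^s$ has a bounded kernel and zero diagonal blocks. Let $R$ multiply the $i$th component by $\sqrt{\rho_i}$. Assumption A2 gives $D^s\preceq-2\tau R^2$.

We also use a standard stability estimate. Let $a$ and $a'$ maximize smooth functions $M$ and $M'$ over a convex body, and suppose that $\nabla^2M'\preceq-cI$ with $c>0$. Adding the two first-order conditions gives

$$|a-a'|\le c^{-1}|\nabla M(a)-\nabla M'(a)|.\tag{5}$$

**LEMMA 7.1.** *Let Assumptions A1 and A2 and (3) hold, with $\kappa\le\bar\kappa$. Put $r=\lfloor\bar\kappa\rfloor$ and*

$$\lambda_*=\max\Big\{\tau,\ 2\tau\sqrt{\bar\kappa/(r+1)}\Big\},\qquad \sigma=\frac{2\tau-\lambda_*}{3B}>0.$$

*For every profile $s$ there are $\psi_1,\dots,\psi_r\in\mathcal H$, pointwise bounded by $C$, with the following property. If $f_p=K^s\psi_p$ and $Fz=\sum_pz_pf_p$ for $z\in\mathbb R^r$, then every profile $s'$ satisfies*

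$$H^{s'}-FF^*\preceq\big(-3\sigma+\|K^{s'}-K^s\|\big)I.\tag{6}$$

*Proof.* Let $\tilde K=R^{-1}K^sR^{-1}$. The $(i,j)$ block of its kernel has Frobenius norm at most $\beta_{ij}\rho_{ij}/\sqrt{\rho_i\rho_j}$. Thus its Hilbert–Schmidt norm satisfies

$$\|\tilde K\|_{\rm HS}^2\le4\tau^2\bar\kappa\,\frac{n}{n-1}.$$

Let $P$ be the positive part of $\tilde K$. Its blocks have the form $P_{ij}=V_i^*V_j$, so

$$\|P_{ij}\|^2_{\rm HS}=\operatorname{tr}(V_iV_i^*V_jV_j^*)\le\|P_{ii}\|_{\rm HS}\|P_{jj}\|_{\rm HS}.$$

Summing gives $\|P\|_{\rm HS}^2\le n\sum_i\|P_{ii}\|^2_{\rm HS}$. The off-diagonal blocks therefore carry at most a fraction $1-1/n$ of $\|P\|_{\rm HS}^2$. Since $\tilde K$ has zero diagonal blocks,

$$\|P\|_{\rm HS}^2=\langle P,\tilde K\rangle_{\rm HS}\le\sqrt{1-1/n}\,\|P\|_{\rm HS}\|\tilde K\|_{\rm HS}.$$

Hence $\|P\|^2_{\rm HS}\le4\tau^2\bar\kappa$, and at most $r$ eigenvalues $\lambda_p$ of $\tilde K$ exceed $\lambda_*$.

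Their orthonormal eigenfunctions $e_p=\tilde Ke_p/\lambda_p$ are pointwise bounded by $C$. Set $\psi_p=\lambda_p^{-1/2}R^{-1}e_p$, and add zero functions if there are fewer than $r$. Then $f_p=\sqrt{\lambda_p}\,Re_p$ and $K^s\preceq\lambda_*R^2+FF^*$. Together with $D^{s'}\preceq-2\tau R^2$ and $R^2\succeq I/B$, this proves (6). □

*Proof of Theorem 3.1.* The compactness argument is that of [7, 8]. By (5) and Assumptions A1 and A2, the best response of a DM is Lipschitz in its information, uniformly over the other strategies. In a maximizing sequence, replace the strategies successively by best responses. The Ascoli–Arzelà theorem then gives an optimal profile. Each member of $S$ agrees almost everywhere with its best responses. With these representatives, $S$ is equi-Lipschitz and closed, hence compact in the supremum norm.

Fix $\bar s\in S$, and let $F$ be given by Lemma 7.1 at $\bar s$. By uniform continuity of $\nabla^2w$, we have $\|K^s-K^{\bar s}\|\le\sigma$ for all profiles in some closed supremum-norm ball $V$ around $\bar s$.

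Let $s,s'\in S\cap V$ and $e=s'-s$. Person-by-person optimality gives $\langle g(s),e\rangle\le0\le\langle g(s'),e\rangle$. By (4) and (6),

$$0\le\langle g(s')-g(s),e\rangle\le|F^*e|^2-2\sigma\|e\|^2.\tag{7}$$

Thus $F^*$ is bi-Lipschitz on $S\cap V$. Finitely many such balls cover $S$.

If $\kappa<1$, then $r=0$, and (6) with $s'=s$ gives $H^s\preceq-3\sigma I$ for every profile. Then (7) holds with $F=0$ for all $s,s'\in S$, so $s=s'$. □

*Proof of Proposition 3.2.* Take $X=Y_i=[0,1]$ and $\rho\equiv1$. Let $\phi:[0,1]\to\mathbb R^r$ be $\mathcal C^m$, with $\int\phi\phi^T=I$. Choose $a_*\ge\sqrt r\max|\phi|$ and $A_i=[-2a_*,2a_*]$. For $\tau_0\ge\tau$, define

$$u_0=-\tau_0\sum_ia_i^2+\frac{2\tau_0}{n-1}\sum_{i<j}\big(\phi(y_i)\cdot\phi(y_j)\big)a_ia_j-C_0\sum_i(|a_i|-a_*)_+^{m+1}.\tag{8}$$

Choose $C_0$ so large that $\operatorname{sign}(a_i)\,\nabla_iu_0\le-2$ whenever $|a_i|\ge3a_*/2$. Then Assumptions A1–A4 hold. Since $\iint(\phi(y)\cdot\phi(y'))^2\,dy\,dy'=r$, formula (1) gives

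$$\kappa=r\,\tau_0^2/\tau^2.\tag{9}$$

For $z\in\mathbb R^r$, let $s^z_i(y)=\phi(y)\cdot z$ for all $i$. Given a profile $s$, put $c_i=\int\phi s_i$ and $z=n^{-1}\sum_ic_i$. Then $\sum_i|c_i|^2\ge n|z|^2$ and $\|s-s^z\|^2=\|s\|^2-n|z|^2$. The expected utility therefore satisfies

$$v_0(s)\le-\tau_0\|s\|^2+\frac{\tau_0}{n-1}\Big(n^2|z|^2-\sum_i|c_i|^2\Big)\le-\tau_0\|s-s^z\|^2.\tag{10}$$

Moreover, a profile $s^z$ has $v_0(s^z)=0$ exactly when $\max_y|\phi(y)\cdot z|\le a_*$. These $z$ form a convex set containing $[0,1]^r$, and they parametrize the optimal profiles. Take $\tau_0=\tau$. □

*Proof of Theorem 4.1.* It suffices to obtain accuracy $C\varepsilon$ for all sufficiently small $\varepsilon$. The calculations consist of averages, contractive iterations, and interpolation at fixed nodes in scaled coordinates. Rounding errors of the size of a high power of $\varepsilon$ are absorbed by the estimates below, so we omit them.

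Fix a continuous optimal profile $s^\circ$ at distance at least $1/B$ from the boundary. Then $g(s^\circ)=0$. Let $\psi_p$, $f_p$, and $F$ be given by Lemma 7.1 at $s^\circ$. Since $m\ge3$, estimating the kernels gives $\|K^s-K^{s^\circ}\|\le C\|s-s^\circ\|$. Choose $\delta_0>0$ so that this is at most $\sigma$ on the convex set

$$U=\{\text{profiles }s:\ \|s-s^\circ\|\le\delta_0\}.$$

*Step 1. A finite list containing approximations of $s^\circ$ and $F$.* Draw $\zeta^1,\dots,\zeta^L$ independently from $\mu$. Enumerate all choices of $b^q\in A$ and of $c_p^q$ in a ball of $\mathbb R^l$ of radius $C$, taken from nets of mesh $L^{-1/2}$.

For each choice, let $\bar s_i(y)$ approximate within $L^{-1/2}$ the maximizer of

$$a\longmapsto\frac1L\sum_qw(\zeta^q[y],b^q[a]),\qquad a\in A_i.$$

This function has Hessian at most $-(2\tau/B)I$, so a fixed number of projected gradient steps suffices. Define $\bar F$ by its columns

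$$\bar f_{p,i}(y)=\frac1L\sum_q\sum_{j\ne i}\nabla^2_{ij}w\big(\zeta^q[y],b^q[\bar s_i(y)]\big)\,c^q_{p,j}.$$

They are pointwise bounded by $C$, independently of $L$.

Consider the choice nearest to $b^q=s^\circ(\zeta^q)$ and $c_p^q=\psi_p(\zeta^q)$. By (5),

$$|\bar s_i(y)-s_i^\circ(y)|\le\frac C{\sqrt L}+C\Big|\frac1L\sum_q\nabla_iw\big(\zeta^q[y],s^\circ(\zeta^q[y])\big)-g(s^\circ)_i(y)\Big|.$$

Hence $\mathbb E\|\bar s-s^\circ\|^2\le C/L$. In $\bar f_{p,i}(y)$, replace $b^q$, $c_p^q$, and $\bar s_i(y)$ by the values that they approximate. The change is at most $C(L^{-1/2}+|\bar s_i(y)-s_i^\circ(y)|)$, and the result is an empirical mean with expectation $f_{p,i}(y)$. So $\mathbb E\|\bar F-F\|^2\le C/L$ as well.

Take $L$ to be a large constant. The list then has constant size. With probability at least $0.99$, it contains a *good pair* $(\bar s,\bar F)$, for which $\|\bar s-s^\circ\|\le\delta_0/4$ and $\|\bar F\bar F^*-FF^*\|\le\sigma$. By (6), for a constant $\Lambda$,

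$$-\Lambda I\preceq H^s-\bar F\bar F^*\preceq-\sigma I\qquad(s\in U).\tag{11}$$

The algorithm treats all pairs in the same way, since it does not know which one is good.

*Step 2. A smooth family through $s^\circ$.* For the good pair, put $\Psi(s)=g(s)-\bar F\bar F^*s$ and $z^\circ=\bar F^*s^\circ$. Note that $|z^\circ|\le C$. The equation

$$\Psi(s)+\bar Fz=0\tag{12}$$

holds at $(s^\circ,z^\circ)$.

Let $\mathcal B$ be the space of bounded measurable tuples with the supremum norm. On the open ball of radius $1/B$ around $s^\circ$, the map $\Psi$ into $\mathcal B$ is $\mathcal C^{m-1}$, with derivatives bounded by $C$. Its derivative at $s^\circ$ is $D+Q$, where $D=D^{s^\circ}$ and $Q=K^{s^\circ}-\bar F\bar F^*$. The operator $D$ has a pointwise bounded inverse, and $Q$ maps $\mathcal H$ boundedly into $\mathcal B$.

For $f\in\mathcal B$, (11) gives a unique $e\in\mathcal H$ with $(D+Q)e=f$, and $\|e\|\le\|f\|/\sigma$. The identity $e=D^{-1}(f-Qe)$ then gives $\|e\|_\infty\le C\|f\|_\infty$. So $D+Q$ is invertible on $\mathcal B$, with inverse of norm at most $C$.

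The second derivative of $\Psi$ is bounded, so the inverse function theorem applies on a ball whose radius depends only on the class. It yields a solution $s(z)$ of (12) for $|z-z^\circ|\le1/C$, with $s(z^\circ)=s^\circ$ and

$$\|\partial_z^\alpha s(z)\|_\infty\le C\qquad(|\alpha|\le m-1).\tag{13}$$

*Step 3. Computing one member of the family.* Given a pair and a vector $z$, start from $s^0=\bar s$ and iterate

$$s^{k+1}=\operatorname{Prj}_A\big[s^k+\Lambda^{-1}(\hat\Psi^k+\bar Fz)\big],\qquad k=0,\dots,T-1.\tag{14}$$

The projection acts pointwise. Each iteration uses $L'$ fresh samples $\zeta^q$ from $\mu$ to form

$$\hat\Psi^k_i(y)=\frac1{L'}\sum_q\Big[\nabla_iw\big(\zeta^q[y],s^k(\zeta^q[y])\big)-\sum_p\bar f_{p,i}(y)\,\big(\bar f_p(\zeta^q)\cdot s^k(\zeta^q)\big)\Big].$$

Take $T=\lceil C\log(1/\varepsilon)\rceil$ and $L'=\lceil CT/\varepsilon\rceil$. Once the values $s^k(\zeta^q)$ are stored, $s^T_i(y)$ can be computed from $y$ alone in time $O(TL')=\tilde O(1/\varepsilon)$. Computing all stored values takes time $\tilde O(\varepsilon^{-2})$.

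We have $\mathbb E\|\hat\Psi^k-\Psi(s^k)\|^2\le C/L'$. By Markov's inequality, all $T$ errors are at most $\sqrt\varepsilon$, except with a probability that can be made any prescribed small constant.

For the good pair, (4) and (11) show that $s\mapsto s+\Lambda^{-1}\Psi(s)$ has Lipschitz constant $1-\sigma/\Lambda$ on $U$. Let $z$ be so close to $z^\circ$ that $\|s(z)-s^\circ\|\le\delta_0/4$. As long as $s^k\in U$,

$$\|s^{k+1}-s(z)\|\le(1-\sigma/\Lambda)\|s^k-s(z)\|+\sqrt\varepsilon/\Lambda.$$

By induction these distances are at most $\delta_0/2$, so the iterates stay in $U$. Consequently,

$$\|s^T-s(z)\|\le C\sqrt\varepsilon.\tag{15}$$

*Step 4. Polynomial families of profiles.* Put $h=\varepsilon^{1/(2m-2)}$. Cover a ball known to contain $z^\circ$ by $O(h^{-r})$ cubes $z_0+h[0,1]^r$. Fix nodes in $[0,1]^r$ that are unisolvent for polynomials of total degree at most $m-2$.

For every pair and every cube, run Step 3 at the corresponding nodes and interpolate. This gives a polynomial $\sum_{|\alpha|\le m-2}c_\alpha t^\alpha$ in $t\in[0,1]^r$, with coefficients in $\mathcal H$. Modify the coefficients pointwise in two ways.

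- Project $c_0$ onto the box of decisions at distance at least $1/(2B)$ from the boundary of $A$.
- For $\alpha\ne0$, project each coordinate of $c_\alpha$ onto $[-Ch^{|\alpha|},Ch^{|\alpha|}]$, with $C$ as in (13).

Call the resulting polynomial $\pi(t)$ a *patch*. For small $\varepsilon$, every patch consists of admissible profiles and satisfies

$$\|\partial_t^\alpha\pi(t)\|_\infty\le Ch^{|\alpha|}.\tag{16}$$

Consider the good pair and a cube containing $z^\circ=z_0+ht^\circ$. With probability at least $0.99$, (15) holds at all its nodes. By (13), the Taylor polynomial of $s(z_0+ht)$ of degree $m-2$ has error at most $Ch^{m-1}=C\sqrt\varepsilon$. The interpolated coefficients are therefore within $C\sqrt\varepsilon$, in $\mathcal H$, of the Taylor coefficients. The latter take values in the sets onto which we project, so the projections do not increase the errors.

Thus $\|\pi(t^\circ)-s^\circ\|\le C\sqrt\varepsilon$. Since $g(s^\circ)=0$ and the Hessians are bounded,

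$$v(\pi(t^\circ))\ge v^\circ-C\varepsilon.\tag{17}$$

*Step 5. Estimating $v$ on all patches.* For any patch, let $W(\xi,t)=w(\xi,\pi(t)(\xi))$. By (3), (16), and the chain rule, its derivatives of order $m$ in $t$ are bounded by $Ch^m$.

Let $I_j$ be piecewise polynomial interpolation in $t$, of total degree $m-1$, on the $2^{jr}$ dyadic subcubes of $[0,1]^r$. Put $I_{-1}=0$. Then

$$|W-I_jW|\le C(2^{-j}h)^m\qquad(j\ge0).$$

Let $J\ge0$ be the least integer with $(2^{-J}h)^m\le\varepsilon$, so that $2^J\le2h\varepsilon^{-1/m}$. The differences $(I_j-I_{j-1})W$ are bounded by $b_0=C$ for $j=0$ and by $b_j=C(2^{-j}h)^m$ for $j\ge1$. For each $j\le J$, estimate the expectation of this difference with

$$L_j=\big\lceil Cb_j^2\,\varepsilon^{-2}\log^3(1/\varepsilon)\big\rceil$$

fresh samples of $\xi$ from $\mu$.

The total number of interpolation nodes, over all patches and levels, is polynomial in $1/\varepsilon$. By Hoeffding's inequality, with probability at least $0.99$ every nodal error is at most $\varepsilon/\log(1/\varepsilon)$. Summing the levels gives piecewise polynomials $\hat V_\pi$ such that

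$$|\hat V_\pi(t)-v(\pi(t))|\le C\varepsilon\qquad\text{for all patches }\pi\text{ and all }t.\tag{18}$$

A sample at level $j$ costs $\tilde O(1/\varepsilon)$ for computing the coefficients $c_\alpha(\xi)$, and then $O(2^{jr})$ for the nodal values. We have $L_0=\tilde O(\varepsilon^{-2})$ and $L_j=\tilde O(2^{2m(J-j)})$ for $j\ge1$. Also,

$$2^{2mJ}=O(\varepsilon^{-2}),\qquad 2^{2m(J-j)+jr}\le\max\{2^{2mJ},2^{Jr}\}.$$

One patch therefore costs $\tilde O(\varepsilon^{-3}+2^{Jr})$, including Step 3. All patches together cost

$$\tilde O\big(h^{-r}(\varepsilon^{-3}+2^{Jr})\big)=\tilde O\big(\varepsilon^{-3-r/(2m-2)}+\varepsilon^{-r/m}\big).$$

*Step 6. Maximization.* There are $O(\varepsilon^{-r/m})$ polynomial pieces. In local coordinates, each has bounded coefficients, fixed degree, and $r$ variables. Round the coefficients to $O(\log(1/\varepsilon))$ digits.

For fixed degree and fixed numbers of variables and inequalities, the feasibility of a system of real polynomial inequalities can be decided in time polynomial in the bit length of its coefficients [17]. Bisection, first on the value and then on the coordinates, thus maximizes each piece within $\varepsilon$ in polylogarithmic time.

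Return the profile with the largest estimated value, together with that estimate. By (17) and (18), both have error at most $C\varepsilon$. The total probability of failure is at most $0.03$. □

*Proof of Theorem 4.2.* Fix $k$, and consider a $k$-SAT formula with a large number $\nu$ of variables and no repeated clauses. Polynomials in $\nu$ may depend on $k$ and on the class.

*Step 1. A trigonometric polynomial for the formula.* Let $b=\lceil2\log_2\nu\rceil$ and $D=\lceil\nu/(rb)\rceil$. By the prime number theorem, we can choose distinct primes $q_1,\dots,q_D$ in $[2^b,2^{b+1}]$. Their product $N$ satisfies

$$2^{\nu/r}\le N\le2^{\nu/r+o(\nu)}.$$

Split the variables into blocks of size at most $b$, indexed by $(p,d)$ with $p\le r$ and $d\le D$. For $a=0,\dots,q-1$, define the Fejér kernels

$$E_{q,a}(t)=\Big|\frac1q\sum_{j=0}^{q-1}e^{2\pi\mathrm ij(t-a)/q}\Big|^2.$$

They are nonnegative and sum to one over $a$. At integers $t$, the function $E_{q,a}$ is the indicator of $t\equiv a\pmod q$.

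Given $z\in\mathbb R^r$, draw independently for each block $(p,d)$ a residue $a$ with probability $E_{q_d,a}(Nz_p)$. Assign to the variables of that block the lowest binary digits of $a$. Let $-G(z)$ be the expected number of violated clauses.

Then $G\le0$. If the formula is unsatisfiable, $G\le-1$ everywhere. If it is satisfiable, the Chinese remainder theorem gives $z\in[0,1]^r$ with $G(z)=0$.

Each clause involves at most $k$ blocks. Expanding the kernels gives, in polynomial time, a representation

$$G(z)=\sum_{j=1}^J\alpha_j\cos(\omega_j\cdot z+\theta_j),\qquad J\le\operatorname{poly}(\nu),\quad|\alpha_j|\le1,\quad|\omega_j|\le2\pi kN.$$

*Step 2. A team for the polynomial.* Fix two piecewise polynomial $\mathcal C^m$ functions. The first, $\vartheta_1$, is supported in $(0,1)$, equals a constant $\vartheta_0>0$ on $[1/3,2/3]$, and has $\int\vartheta_1^2=1$. The second, $\vartheta_2$, is supported in $[1/3,2/3]$ and has integral one.

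For each $j$, choose an orthonormal basis $o_{j1},\dots,o_{jr}$ of $\mathbb R^r$ with $\omega_j=|\omega_j|o_{j1}$. Divide $[0,1]$ into $rJ$ equal intervals $I_{jp}$, and let $t\in[0,1]$ be the relative position of $y$ in its interval. Define

$$\phi(y)=\sqrt r\,\vartheta_1(t)\,o_{jp}\qquad(y\in I_{jp}),$$

$$P(y,a)=rJ\,\vartheta_2(t)\,\alpha_j\cos\Big(\frac{|\omega_j|\,a}{\sqrt r\,\vartheta_0}+\theta_j\Big)\qquad(y\in I_{j1}),$$

with $P=0$ on the other intervals. Then $\int\phi\phi^T=I$, the maximum of $|\phi|$ does not depend on the formula, and

$$\int_0^1P(y,\phi(y)\cdot z)\,dy=G(z)\qquad(z\in\mathbb R^r).\tag{19}$$

For some $\Gamma=\operatorname{poly}(\nu)\ge1$, we have $|\partial_a^qP|\le\Gamma N^q$ for $0\le q\le m$ and all real $a$.

Since $\bar\kappa>r$, we can fix rational numbers $\tau_0$ and $c$ with $\tau<\tau_0\le\tau\sqrt{\bar\kappa/r}$ and $0<c\le\min\{1,2(\tau_0-\tau)\}$. With $u_0$ from (8), set

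$$u=u_0+\eta P(y_1,a_1),\qquad\eta=\frac{c}{\Gamma N^m}.$$

The added term and its first $m$ derivatives in $a_1$ are bounded by $c$. Thus Assumption A2 holds with constant $\tau$, and all best responses lie in $[-3a_*/2,3a_*/2]$. The derivatives $\nabla^2_{ij}u$ with $i\ne j$ are unchanged, so (9) gives $\kappa\le\bar\kappa$. The team belongs to $\mathcal T(\bar\kappa,B)$ for a constant $B$ independent of $k$ and of the formula.

*Step 3. Deciding satisfiability.* For a profile $s$, let $z$ be as in (10) and put $e=s-s^z$. By (10) and (19), for large $\nu$,

$$v(s)\le\eta G(z)-\tau_0\|e\|^2+\eta\Gamma N\|e\|\le\eta G(z)-\frac{\tau_0}2\|e\|^2+\frac\eta{10}.\tag{20}$$

The last inequality uses $\eta\Gamma^2N^2=c\Gamma N^{2-m}\to0$, which holds because $m\ge3$.

If the formula is unsatisfiable, (20) gives $v^\circ\le-9\eta/10$. If it is satisfiable, a profile $s^z$ with $z\in[0,1]^r$ has value zero. So an estimate of $v^\circ$ within $\varepsilon=\eta/10$ decides the formula.

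Now suppose that the formula is satisfiable and that we are given an $\varepsilon$-optimal profile. By (20),

$$G(z)\ge-\tfrac15,\qquad\|e\|^2\le\frac{2\eta}{5\tau_0}.$$

Evaluate $s_1$ at a sufficiently large constant number of uniform points, and fit $\phi(y)\cdot\hat z$ by least squares. With probability at least $0.98$, the empirical mean of $\phi\phi^T$ is at least $I/2$ and the empirical mean of $e_1^2$ is at most $100\|e\|^2$. Then $|\hat z-z|\le C\sqrt\eta\le CN^{-3/2}$.

The Lipschitz constant of $G$ is at most $N\operatorname{poly}(\nu)$. Hence $G(\hat z)>-1/2$ for large $\nu$, which is impossible for an unsatisfiable formula. A constant number of repetitions gives a bounded-error test.

Each operation and each evaluation of the model can be simulated to the required precision in time $\operatorname{poly}(\nu)$. Moreover, $1/\varepsilon=2^{m\nu/r+o(\nu)}$. An algorithm for (i) or (ii) would thus decide $k$-SAT in time $2^{(\gamma m/r)\nu+o(\nu)}$ for every $k$. Since $\gamma m/r<1$ does not depend on $k$, this contradicts SETH. □

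*Proof of Proposition 4.4.* Let $s^\circ$ be a continuous optimal profile. Step 1 of the proof of Theorem 4.1 does not use interiority, so it applies unchanged. For each pair, run (14) for all $z$ in a grid of mesh $\sqrt\varepsilon$ in a ball containing $z^\circ$. Estimate the values of the $O(\varepsilon^{-r/2})$ resulting profiles within $\varepsilon$, using $\tilde O(\varepsilon^{-2})$ samples for each, and return the best one. This takes time $\tilde O(\varepsilon^{-3-r/2})$.

Consider the good pair and the grid point $z$ nearest to $z^\circ$. Since $\Psi(s^\circ)+\bar Fz^\circ=g(s^\circ)$, the profile $s^\circ$ is a fixed point of the exact projected iteration with parameter $z^\circ$. Treat $\bar F(z-z^\circ)$ as a further error of norm at most $C\sqrt\varepsilon$. The argument of Step 3 gives $\|s^k-s^\circ\|\le C\sqrt\varepsilon$ for $k=T-1$ and $k=T$.

The last search direction $\hat g=\hat\Psi^{T-1}+\bar Fz$ therefore satisfies $\|\hat g-g(s^\circ)\|\le C\sqrt\varepsilon$. The variational inequality for the projection gives

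$$\langle\hat g,s^\circ-s^T\rangle\le\Lambda\langle s^T-s^{T-1},s^\circ-s^T\rangle\le C\varepsilon.$$

It follows that

$$v^\circ-v(s^T)\le\langle g(s^\circ),s^\circ-s^T\rangle+C\|s^\circ-s^T\|^2\le C\varepsilon.\qquad\square$$
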